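# Every Dichotomy of $\{-1,1\}^n$ Can Be Separated with $0.35\times 2^n$ Monomials When $n$ Is Large

Claude

*Autonomous unpublished manuscript*

A dichotomy of $\{-1,1\}^n$ is always the sign of a polynomial, and the maximum density $\Pi(n)$ is the number of monomials needed in the worst case. The best published upper bound is $\Pi(n)\le 0.75\times 2^n$ (Oztop, 2006). The main theorem of this article is that $\Pi(n)\le 0.35\times 2^n$ for all sufficiently large $n$. This is also below the bound $0.617\times 2^n$ known for almost all dichotomies, and it rules out the possibility that $\Pi(n)$ is asymptotic to $2^{n-1}$. The separating polynomial can be given integer coefficients whose absolute values sum to $O(2^n)$, which is the optimal order. The proof is probabilistic and applies to every uniformly bounded real orthonormal basis.

## 1 Introduction

A higher-order neuron outputs the sign of a weighted sum of products of its inputs. With all $2^n$ products (monomials) available, it can realize any dichotomy of $\{-1,1\}^n$. The maximum density $\Pi(n)$ is the smallest fan-in that suffices for every dichotomy when the monomials may be chosen to suit the dichotomy.

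Counting shows that some dichotomies need $0.11\times 2^n$ monomials (see Saks, 1993). Gotsman (1989) proved $\Pi(n)\le 2^n-2^{n/2}+1$, and O'Donnell and Servedio (2008) obtained $(1-1/O(n))2^n$. Oztop (2006) was the first to save a constant fraction, proving $\Pi(n)\le 0.75\times 2^n$ for $n>1$. From the low dimensions, he raised the possibility that $\Pi(n)$ is $2^{n-1}$ for odd $n$ and $2^{n-1}+1$ for even $n$. Amano (2010) reached $0.617\times 2^n$ for almost all dichotomies. Oztop and Asada (2020) showed that $0.75\times2^n$ monomials suffice with integer coefficients of total magnitude $2^{O(n2^n)}$. Oztop (2026) still reports $3/4$ as the best ratio valid for all dichotomies. This article lowers the ratio to $0.35$ for large $n$ and, at the same time, the total magnitude to $O(2^n)$.

The method borrows several ideas.

- The iteration of section 4 is a form of orthogonal approximate message passing (Ma & Ping, 2017).
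- Steering such an iteration by martingale increments is due to Montanari (2019). El Alaoui and Sellke (2022) applied that idea to the perceptron with Gaussian data.
- Tree expansions of message passing appear in Bayati, Lelarge, and Montanari (2015). Gaussian limit theorems for structured matrices were proved by Dudeja, Lu, and Sen (2023) and Wang, Zhong, and Fan (2024), who assume random signs, and by Gorini, Jones, Kunisky, and Pesenti (2026) for certain deterministic matrices.
- The final rounding uses the discrepancy theorem of Spencer (1985).

Here the signs are arbitrary and the nonlinearities depend on the spectrum of the dichotomy, so we prove the limit theorem that we need.

**1.1 A Motivating Example.** This description is informal and is not used in the proofs. Start from the polynomial that interpolates the dichotomy. Normalize so that its margins (value times class label) all equal 1 and its coefficients have mean square 1. Coefficients and margins are then related by an orthogonal matrix.

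Raising a few random margins by large amounts does no harm, and it adds nearly Gaussian noise to the coefficients. Suppose that a coefficient $0.913$ becomes $0.913+1.35Z$, with $Z$ standard normal. Replace it by $1.605(Z+0.8)$ if $|Z+0.8|>1.3$, and by zero otherwise. It now survives with probability $0.326$. The change has mean zero and variance $0.68$, and is uncorrelated with $Z$.

Changes of this kind reach the margins as fresh Gaussian noise. Keeping the margins nonnegative takes a much smaller correction, which returns to the coefficients as new noise, and so on. We arrange this exchange so that it converges and a coefficient $a$ survives with probability at most
$$\rho(a)=0.2528+0.097a^2. \tag{1.1}$$
Whatever the spectrum, the average of $\rho$ over the coefficients is $0.3498$.

## 2 Definitions

We write $\langle \mathbf v\rangle$ for the average of the entries of a vector. Functions and inequalities are applied to vectors entrywise. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\xi_0,\xi_1,\dots$ are independent standard normal variables.

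**Definition 1.** A multilinear real polynomial *solves* a dichotomy $f:\{-1,1\}^n\to\{-1,1\}$ if its product with $f$ is positive at every point. $\Pi(n)$ is the least integer such that every dichotomy has a solution with at most that many monomials.

**Definition 2.** Fix $L\ge1$. An $N\times N$ real orthogonal matrix is *flat* if its entries have absolute value at most $LN^{-1/2}$.

**Definition 3.** A square-integrable function $R$ of $\xi_0,\xi_1,\dots$ is *purely nonlinear* if it is orthogonal to $1$ and to every $\xi_k$.

**Definition 4.** A *schedule* is a strictly decreasing sequence $\delta=(\delta_k)_{k\ge0}$ with limit $0$. Put
$$B_\delta=\sum_{k\ge1}(\delta_{k-1}-\delta_k)^{1/2}\xi_k .$$
A *$\delta$-rule with mean $a$* is a variable $G=a+B_\delta+R$, where $R$ is purely nonlinear and even in $\xi_0$. Its *cost* is $\mathbb ER^2$, and its *tails* are
$$\tau_k(G)=\mathbb E\big(R-\mathbb E[R\mid\xi_0,\dots,\xi_k]\big)^2 .$$

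## 3 The Standard Form and Rounding

Let $N=2^n$. Let $\mathbf D^n$ be the Hadamard matrix whose columns list the values of the monomials, and let $\mathbf Y$ be the diagonal matrix of class labels. As in Oztop (2006), a coefficient vector $\mathbf w$ solves the dichotomy exactly when
$$\mathbf U\mathbf w>\mathbf 0,\qquad \mathbf U=N^{-1/2}\mathbf Y\mathbf D^n. \tag{3.1}$$
The matrix $\mathbf U$ is flat with $L=1$. We use no other property of it.

**Lemma 1.** *There is a constant $K=K(L)$ with the following property. If $\mathbf U$ is flat and $\mathbf U\mathbf w\ge K\mathbf 1$, then there is an integer vector $\mathbf z$ with $\mathbf U\mathbf z>\mathbf 0$, with $|z_j-w_j|<1$ for all $j$, and with at most $\sum_j\min(1,|w_j|)+K\sqrt N$ nonzero entries.*

**Proof.** We use two known results.

- Every real $d\times d$ matrix with entries in $[-1,1]$ has a signed sum of its columns with maximum norm $O(\sqrt d)$ (Spencer, 1985).
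- If every set of columns of a matrix $\mathbf A$ has a signed sum of maximum norm at most $\Delta$, then every $\mathbf v$ with entries in $[0,1]$ has a $0/1$ rounding $\mathbf v'$ such that $\mathbf A(\mathbf v-\mathbf v')$ has maximum norm at most $2\Delta$ (Lovász, Spencer, & Vesztergombi, 1986).

Let $\mathbf A$ consist of $\sqrt N\mathbf U/L$ and one more row, with entries $\operatorname{sgn}(w_j)1\{|w_j|<1\}$. After padding with zeros, the first result gives $\Delta=O(\sqrt N)$. Use the second to round each noninteger $w_j$ to an adjacent integer $z_j$, leaving integer entries unchanged.

For suitable $K$, every entry of $\mathbf U(\mathbf z-\mathbf w)$ has absolute value at most $K/2$, so $\mathbf U\mathbf z>\mathbf 0$. The extra row gives $\sum_{|w_j|<1}(|z_j|-|w_j|)\le K\sqrt N$, which bounds the number of nonzero entries. ∎

## 4 A Gaussian Iteration for Flat Matrices

Let $\mathbf x^0,\mathbf y^0$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $\boldsymbol\zeta=(\mathbf x^0,\mathbf y^0)$. We recall some standard notions (Janson, 1997). The linear map $I$ on tensors over $\mathbb R^{2N}$ sends $e_{i_1}\otimes\cdots\otimes e_{i_d}$ to $\prod_i \mathrm{He}_{\nu_i}(\zeta_i)$. Here $\nu_i$ counts the occurrences of $i$, and $\mathrm{He}_\nu$ is the monic Hermite polynomial. The $d$ tensor positions are called *legs*. The Wick product is the bilinear operation given by $I(t)\diamond I(t')=I(t\otimes t')$.

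The *diagram formula* expresses $\mathbb E\prod_r I(t^r)$ as a sum over the perfect matchings of all legs that never match two legs of the same $t^r$. Each matching contributes the corresponding full contraction of the tensors.

For a polynomial $P=\sum_\nu c_\nu\prod_k\mathrm{He}_{\nu_k}(\xi_k)$, write
$$P^\diamond(X_0,X_1,\dots)=\sum_\nu c_\nu\, X_0^{\diamond\nu_0}\diamond X_1^{\diamond\nu_1}\diamond\cdots .$$
If $P$ is purely nonlinear, every term has at least two factors.

Fix $M$ and the following orthonormal systems of purely nonlinear polynomials:

- a system $Q_1,\dots,Q_M$, where $Q_k$ depends only on $\xi_0,\dots,\xi_{k-1}$;
- for each $j\le N$, a system $P_{1,j},\dots,P_{M,j}$, where $P_{k,j}$ depends only on $\xi_0,\dots,\xi_k$. These systems come from a finite collection that does not depend on $N$.

For a flat matrix $\mathbf U$ and $k=1,\dots,M$, define
$$
\begin{aligned}
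q_i^k&=Q_k^\diamond(y_i^0,\dots,y_i^{k-1}), & \mathbf x^k&=\mathbf U^T\mathbf q^k,\\
p_j^k&=P_{k,j}^\diamond(x_j^0,\dots,x_j^k), & \mathbf y^k&=\mathbf U\mathbf p^k .
\end{aligned}\tag{4.1}
$$
Omitting the index $k$ denotes the list over all $k$.

**Proposition 1.** *For every continuous function $\Psi$ of at most quadratic growth, both*
$$\frac1N\sum_j\big|\mathbb E\Psi(x_j,p_j)-\mathbb E\Psi(\xi,P_j(\xi))\big|
\quad\text{and}\quad
\frac1N\sum_i\big|\mathbb E\Psi(y_i,q_i)-\mathbb E\Psi(\xi,Q(\xi))\big|$$
*tend to $0$ as $N\to\infty$. The convergence is uniform in $\mathbf U$ and in the assignment of systems to indices.*

The proof rests on three estimates for tensors.

**Definition 5.** *Tree families* $t=(t_i)_{i\le N}$ are defined recursively. A *leaf* is the family of the first $N$, or of the last $N$, standard basis vectors of $\mathbb R^{2N}$. If $t^1,\dots,t^d$ are tree families and $d\ge2$, then so is
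$$t_i=\sum_jV_{ij}\,c_j\;t_j^1\otimes\cdots\otimes t_j^d, \tag{4.2}$$
where $\mathbf V\in\{\mathbf U,\mathbf U^T\}$ and the numbers $c_j$ are bounded. We call $t^1,\dots,t^d$ the *children* of $t$. The legs of $t_i$ correspond to the leaves of the underlying rooted tree.

In this section, $C$ denotes constants that depend only on $L$, the shapes of the trees, and the bound on the coefficients.

**Lemma 2.** *Let $t$ and $t'$ be tree families.*

*i. The linear map $e_i\mapsto t_i$ has norm at most $C$. The same holds for $e_j\mapsto t^1_j\otimes\cdots\otimes t_j^d$, for any tree families $t^1,\dots,t^d$.*

*ii. Divide the legs of $t$ into two nonempty sets, and regard $t_i$ as an operator from one set to the other. Then $\|t_i\|\le CN^{-1/2}$.*

*iii. Let $\pi$ be a bijection between the legs of $t$ and those of $t'$, and let $\Gamma^\pi_{ii'}$ be the contraction of $t_i$ with $t'_{i'}$ along $\pi$. If $\pi$ is not induced by an isomorphism of rooted trees, then $|\Gamma^\pi|\le C$.*

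**Proof.** Each part is proved by induction on the trees.

*Part i.* The second map is the isometry $e_j\mapsto e_j^{\otimes d}$ followed by a tensor product of bounded maps. By equation 4.2, the first map is the second composed with $\operatorname{diag}(c)\mathbf V^T$.

*Part ii.* Call a child *split* if it has legs in both sets.

If at least two children are split, each tensor product in equation 4.2 has operator norm at most $C/N$. Since $\sum_j|V_{ij}|\le\sqrt N$, the claim follows.

If exactly one child is split, some other child, say $t^1$, is not. After transposing, its legs are output legs. Then $t_i=\sum_jV_{ij}c_j\,t_j^1\otimes A_j$ with $\|A_j\|\le CN^{-1/2}$. By part i, tensored with an identity map, every unit vector $v$ satisfies
$$|t_iv|^2\le C\sum_jV_{ij}^2|A_jv|^2\le C/N .$$

If no child is split, then $t_i=A\operatorname{diag}_j(V_{ij}c_j)\,B^T$, where $A$ and $B$ are bounded by part i. Flatness gives the claim.

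*Part iii.* Neither tree is a leaf. By equation 4.2, $\Gamma^\pi=\mathbf V\operatorname{diag}(c)\,W\operatorname{diag}(c')\mathbf V'^T$, where $W_{jl}$ is the contraction of $\bigotimes_rt_j^r$ with $\bigotimes_rt_l'^r$. It suffices to show $|W|\le C$. Identify the two sets of legs through $\pi$. The children of $t$ and of $t'$ then define two partitions of one set, each with at least two blocks.

*Case 1: The partitions coincide.* Then $W$ is the entrywise product of the contraction matrices of corresponding children. All these matrices have bounded entries. At least one does not come from an isomorphism, so it has Euclidean norm at most $C$.

*Case 2: There are blocks $A$ and $B$, one from each partition, with $A\cap B$, $A\setminus B$, and $B\setminus A$ all nonempty.* Let $E$ be the set of remaining legs, possibly empty. Then $W_{jl}$ is the trace of a product of four operators along the cycle
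$$A\setminus B\ \to\ A\cap B\ \to\ B\setminus A\ \to\ E\ \to\ A\setminus B .$$
The first two are the children on $A$ and $B$, and have operator norm at most $CN^{-1/2}$ by part ii. The last two are the products of the other children of $t$ and of $t'$, and have Euclidean norm at most $C$. Hence $|W_{jl}|\le C/N$ for all $j,l$.

*Case 3: The partitions differ, and any two intersecting blocks are nested.* Then some block $A$ of one partition is a union of at least two blocks of the other. Thus $W$ is the entrywise product of the contraction $W'$ over $A$ and the contraction $W''$ over the nonempty complement of $A$. Part ii gives $|W'_{jl}|\le CN^{-1/2}$. Part i gives $\|W''\|\le C$, so $|W''|\le C\sqrt N$. Again $|W|\le C$. ∎

**Proof of Proposition 1.** Expanding equation 4.1 writes each $\mathbf x^k$ and $\mathbf y^k$ as a sum of boundedly many vectors $(I(t_i))_{i\le N}$, with $t$ a tree family.

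*Covariances.* The diagram formula gives $\mathbb E\,I(t_i)I(t'_{i'})=\sum_\pi\Gamma^\pi_{ii'}$. Let $\mathcal K(t,t')$ be the part of this sum that comes from isomorphisms, and extend $\mathcal K$ bilinearly to the expansions. We claim that $\mathcal K(\mathbf x^k,\mathbf x^l)$ and $\mathcal K(\mathbf y^k,\mathbf y^l)$ are the identity matrix if $k=l$, and zero otherwise.

This is clear if $k=0$ or $l=0$, since a leaf is isomorphic only to a leaf. An isomorphism of larger trees consists of a bijection between the children and isomorphisms of the matched children. Let $c_{k,j,\nu}$ be the Hermite coefficients of $P_{k,j}$. If the claim holds for the $\mathbf x$-vectors that occur in $\mathbf p^k$ and $\mathbf p^l$, then
$$\mathcal K(\mathbf y^k,\mathbf y^l)=\mathbf U\operatorname{diag}_j\Big(\sum_\nu\nu!\,c_{k,j,\nu}c_{l,j,\nu}\Big)\mathbf U^T=\mathbf U\operatorname{diag}_j\big(\mathbb EP_{k,j}P_{l,j}\big)\mathbf U^T .$$
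By orthonormality this is the identity or zero, as required. The step from $\mathbf y$ to $\mathbf x$ is the same, so the claim follows by induction.

Lemma 2(iii) now gives $\sum_j(\mathbb Ex_j^kx_j^l-1\{k=l\})^2\le C$. Outside a set of $O(\sqrt N)$ exceptional indices, all these covariance errors are at most $N^{-1/4}$.

*Higher moments.* Apply the diagram formula to a joint moment of the variables $x_j^k$ and $p_j^k$, with $j$ fixed. Each matching defines a graph whose nodes are the individual tree tensors $t_j$. Order the nodes, and regard each one as an operator from its legs matched to earlier nodes to its legs matched to later nodes. The contraction is the composition of these operators, each tensored with an identity. It is therefore bounded, and so are the moments of each fixed order, for all $j$.

If some node has two distinct neighbors, choose the order so that one comes before it and the other after it. By lemma 2(ii), the contraction is then $O(N^{-1/2})$.

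The remaining matchings pair off the nodes, and never pair two factors of one Wick product. Their sum is the polynomial in the covariances $\mathbb Ex_j^kx_j^l$ that gives the corresponding moment of Gaussian variables and their Wick products. So for nonexceptional $j$, every joint moment of $(x_j,p_j)$ approaches that of $(\xi,P_j(\xi))$, uniformly.

Consequently $x_j$ converges in law to $\xi$, and $\|p_j^k-P_{k,j}(x_j)\|_2\to0$. The moment bounds allow test functions of quadratic growth and make the exceptional indices negligible. The argument for $(y_i,q_i)$ is identical. ∎

## 5 Rules for Margins and Coefficients

**5.1 From Rules to Orthonormal Systems.** Proposition 1 requires every coordinate to send out the same variance in a given round. The next lemma achieves this by adding a rare positive spike and by postponing part of the output at random.

**Lemma 3.** *Let $\delta,\sigma$ be schedules, and put $\alpha_k=(\delta_{k-1}-\delta_k)^{1/2}$ and $\beta_k=(\sigma_{k-1}-\sigma_k)^{1/2}$. Let $h\in\{0,1\}$. Let $G$ be a $\delta$-rule with mean $a$, with cost at most $\sigma_0$, and with $\tau_{k-h}(G)\le\sigma_k$ for all $k\ge1$.*

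*For every $\varepsilon>0$ and all large $M$, there are orthonormal purely nonlinear polynomials $P_1,\dots,P_M$, with $P_k$ depending only on $\xi_0,\dots,\xi_{k-h}$, such that*
$$\Big\|a+\sum_{k=1}^M(\alpha_k\xi_k+\beta_kP_k)-G'-S\Big\|_2\le\varepsilon .$$
*Here $G'$ has the law of $G$, $S\ge0$, and $\Pr(S\ne0)\le\varepsilon$.*

**Proof.** Write $G=a+B_\delta+R$. Let $S$ be a nonnegative multiple of the indicator of an independent event, scaled to have variance $\sigma_0-\mathbb ER^2$. If the event is rare enough, then $\Pr(S\neq0)\le\varepsilon$ and $\mathbb ES\le\varepsilon/2$.

Put $\tilde R=R+S-\mathbb ES$. Let $d_1,d_2,\dots$ be the differences of the martingale $\mathbb E[\tilde R\mid S,\xi_0,\dots,\xi_{k-h}]$, $k\ge1$, with $d_1$ equal to its first term. They are orthogonal to each other, to $1$, and to all $\xi_k$, and they are even in $\xi_0$. Their variances $v_l$ satisfy
$$\sum_lv_l=\sigma_0,\qquad \sum_{l>k}v_l=\tau_{k-h}(G)\le\sigma_k .$$

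Divide $[0,\sigma_0)$ into consecutive intervals $I_l$ of lengths $v_l$, and also into consecutive intervals $J_k$ of lengths $\beta_k^2$. By the last inequality, $I_l$ meets $J_k$ only if $l\le k$. For each $l$ with $v_l>0$, let $u_l$ be an independent uniform point of $I_l$. Set
$$P_k^*=\beta_k^{-1}\sum_{l\le k}1\{u_l\in J_k\}\,d_l .$$
These variables are orthonormal and orthogonal to $1,\xi_1,\xi_2,\dots$, and $\sum_k\beta_kP_k^*=\tilde R$ in $L^2$.

The list $(|\xi_0|,S,u_1,u_2,\dots)$ can be realized as a measurable function of the absolute value of one new standard normal variable. Rename that variable $\xi_0$, and let $G'$ be the resulting copy of $G$. Each $P_k^*$ is now a purely nonlinear function of $\xi_0,\dots,\xi_{k-h}$.

Take any $M$ with $\delta_M+\sigma_M\le\varepsilon^2/16$. Truncate the Hermite expansions of $P_1^*,\dots,P_M^*$ at a high degree, and apply the Gram–Schmidt process in this order. This preserves pure nonlinearity and the permitted variables, and changes each function arbitrarily little in $L^2$. ∎

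**5.2 The Schedules.** Put
$$\theta=\Phi^{-1}(3/4)=0.6744\ldots,\qquad \psi=\varphi(\theta)+\tfrac34\theta,\qquad s=\Big(\frac{3}{4\psi}\Big)^2=0.8291\ldots,$$
and let $F(x)=x/3-0.233x^{3/2}$. Define
$$
\delta_k=\begin{cases}1.8625,&k=0,\\ 0.11-10^{-4}(k-1),&1\le k\le701,\\ F(3\delta_{k-1}),&k>701,\end{cases}
\qquad
\sigma_k=\begin{cases}s,&k=0,\\ 6.25\,\delta_k-0.09,&1\le k\le700,\\ 3\delta_k,&k\ge701.\end{cases}
\tag{5.1}
$$
Note that $\delta_{701}=0.04$ and $\delta_0-\delta_{701}=1.35^2$. Both sequences are schedules, because $0<F(3x)<x$ for $0<x\le0.04$. Moreover,
$$F(\sigma_{k-1})\le\delta_k\qquad(k\ge1). \tag{5.2}$$
For $k=1$, this follows from $F(s)<0.101$, and for $k>701$ it is an equality. For $2\le k\le701$, it follows from $F(x)\le0.0143+0.16x$. That inequality holds because the maximum of $F(x)-0.16x$ is $4(1/3-0.16)^3/(27\times0.233^2)<0.0143$.

Tails will be computed with a standard Gaussian identity. Let $Z$ be standard normal, let $g$ be piecewise linear, and put $b=\mathbb E\,Zg(Z)$. Suppose that $Z$ is a sum of two independent centered Gaussian variables, and condition on the first, which has variance $r$. The expected conditional variance of $g(Z)-bZ$ is then
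$$\int_r^1\!\!\iint g'(x)g'(y)\,\varphi_v(x,y)\,dx\,dy\,dv\;-\;b^2(1-r), \tag{5.3}$$
as one sees from the Hermite expansion of $g$. Jumps of $g$ contribute point masses to $g'$, and
$$\varphi_v(x,y)=\frac{1}{2\pi\sqrt{1-v^2}}\exp\Big(-\frac{(x+y)^2}{4(1+v)}-\frac{(x-y)^2}{4(1-v)}\Big)$$
is the bivariate normal density with correlation $v$.

**5.3 The Margin Rule.**

**Lemma 4.** *There is a nonnegative $\sigma$-rule $H$ with mean $1$, with cost at most $\delta_0$, and with $\tau_{k-1}(H)\le\delta_k$ for all $k\ge1$.*

**Proof.** Let $Z=B_\sigma/\sqrt s$ and $H=(Z+\theta)_+/\psi$. Then $\mathbb EH=1$ and $\mathbb EZH=3/(4\psi)=\sqrt s$. Each $\xi_k$ is a multiple of $Z$ plus a centered variable independent of $Z$, so $H-1-B_\sigma$ is purely nonlinear.

Let $A(v)$ be the probability that two standard normal variables with correlation $v$ both exceed $-\theta$. Then $A(1)=3/4$, and for $0\le v<1$,
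$$A'(v)=\varphi_v(\theta,\theta)\ge\frac{e^{-\theta^2/2}}{2\pi\sqrt{2(1-v)}} .$$
The inequality holds because $y^{-1/2}e^{-\theta^2/y}$ decreases for $y\ge2\theta^2$, and $2\theta^2<1$. Hence
$$A(v)\le\frac34-\frac{e^{-\theta^2/2}}{2\pi}\sqrt{2(1-v)} .$$
Apply equation 5.3 with $r=1-\sigma_k/s$, noting that $\psi^{-2}=16s/9$. This gives
$$\tau_k(H)\le\frac{\sigma_k}{3}-\frac{16\sqrt2\,e^{-\theta^2/2}}{27\pi\sqrt s}\,\sigma_k^{3/2}\le F(\sigma_k),$$
since the coefficient is $0.2333\ldots$. The cost equals $\tau_0(H)$, so equation 5.2 completes the proof. ∎

**5.4 The Coefficient Rules.**

**Lemma 5.** *For every real $a$, there is a $\delta$-rule $G_a$ with mean $a$, with cost at most $\sigma_0$, with $\tau_k(G_a)\le\sigma_k$ for all $k\ge1$, and with $\Pr(G_a\ne0)\le\rho(a)$.*

**Proof.** By symmetry, assume $a\ge0$. If $a\ge2.9$, then $\rho(a)>1$ and we take $G_a=a+B_\delta$. For smaller $a$, we build rules for ten values and then mix them.

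*Threshold rules.* Put $b=1.35$ and write $B_\delta=bZ+Z^*$, where $bZ$ collects the terms with $k\le701$. Then $Z$ is standard normal, and $Z^*$ is independent of $Z$ with variance $0.04$. For $m\ge0$ and $T\ge1$, define
$$
\begin{gathered}
\chi=1\{|Z+m|>T\},\qquad p=\mathbb E\chi=\Phi(m-T)+\Phi(-m-T),\qquad \kappa=\frac1p-1,\\
\mu=p+T\big(\varphi(T-m)+\varphi(T+m)\big),\qquad g(Z)=\frac b\mu(Z+m)\chi,\qquad G=g(Z)+\frac{\chi}{p}Z^* .
\end{gathered}
$$
The derivative $g'$ is $(b/\mu)\chi$ plus point masses of size $bT/\mu$ at $T-m$ and $-T-m$. Therefore $\mathbb EZg(Z)=b$. It follows that $G$ is a $\delta$-rule with $\Pr(G\ne0)\le p$, with mean
$$a=\frac b\mu\big(mp+\varphi(T-m)-\varphi(T+m)\big), \tag{5.4}$$
and with $R=(g(Z)-a-bZ)+(\chi/p-1)Z^*$. Since $g^2=(b/\mu)(Z+m)g$, its cost is
$$c=\frac b\mu(ma+b)-a^2-b^2+0.04\kappa . \tag{5.5}$$

*Tails.* For $k\ge701$, we have $\tau_k(G)=\kappa\delta_k$. This is at most $\sigma_k$ whenever $p\ge1/4$.

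For $1\le k\le700$, put $d=\delta_k-0.04\le0.07$. Then $\tau_k(G)$ is $0.04\kappa$ plus expression 5.3 with $r=1-d/b^2\ge0.96$. We bound the double integral there in two parts.

The terms that contain at least one factor $(b/\mu)\chi$ total at most $2b^2/\mu$, because $g'\ge0$ and its Gaussian integral is $b$.

For the terms with two point masses and $v\ge0.96$, we have
$$\varphi_v(x,x)\le\frac{\varphi(x)}{\sqrt{2\pi(1-v^2)}},\qquad
\varphi_v(T-m,-T-m)\le e^{-24}\frac{\varphi(T-m)}{\sqrt{2\pi(1-v^2)}} .$$
Also $\int_r^1(2\pi(1-v^2))^{-1/2}dv\le0.56995\sqrt{1-r}$. These terms therefore contribute at most $\gamma\sqrt d$ to the tail, where
$$\gamma=0.57\,b\,T(\mu-p)/\mu^2 .$$

Provided $2/\mu<7.25$, the inequality of arithmetic and geometric means gives
$$\tau_k(G)\le0.04\kappa+\gamma\sqrt d+\Big(\frac2\mu-1\Big)d\le t+6.25d,\qquad t=0.04\kappa+\frac{\gamma^2}{29-8/\mu}. \tag{5.6}$$
Since $\sigma_k=0.16+6.25d$, all the tail conditions hold if $p\ge1/4$, $\mu\ge0.7$, and $t\le0.16$.

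Table 1: The Rules Used in Lemma 5.

| $m$ | $T$ | $\mu$ | $a$ | $p$ | $c$ | $t$ | $e$ | $\rho(a)-0.097e$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 1.15 | 0.7238 | 0 | 0.2501 | 0.8154 | 0.156 | 0.0102 | 0.2518 |
| 0.15 | 1.15 | 0.7308 | 0.2012 | 0.2555 | 0.8032 | 0.151 | 0.0102 | 0.2557 |
| 0.30 | 1.17 | 0.7411 | 0.3948 | 0.2629 | 0.8088 | 0.146 | 0.0139 | 0.2666 |
| 0.50 | 1.20 | 0.7741 | 0.6304 | 0.2865 | 0.7838 | 0.130 | 0.0201 | 0.2894 |
| 0.80 | 1.30 | 0.8413 | 0.9134 | 0.3264 | 0.7647 | 0.110 | 0.0201 | 0.3318 |
| 1.35 | 1.65 | 1.0200 | 1.1840 | 0.3834 | 0.7421 | 0.093 | 0.0184 | 0.3870 |
| 4.35 | 4.50 | 2.2155 | 1.4076 | 0.4404 | 0.8006 | 0.113 | 0.0126 | 0.4438 |
| 7.50 | 7.50 | 3.4921 | 1.6039 | 0.5000 | 0.8173 | 0.115 | 0.0097 | 0.5014 |
| 8.15 | 8.00 | 3.7155 | 1.8005 | 0.5596 | 0.7895 | 0.105 | 0.0244 | 0.5649 |
| 5.40 | 5.00 | 2.4968 | 2.1128 | 0.6554 | 0.6334 | 0.071 | 0.1550 | 0.6708 |
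| – | – | – | 2.9 | 1 | 0 | – | 0.1550 | 1.0535 |

Notes: The parameters $m,T$ are exact, and the derived values are rounded evaluations of the formulas above. The number $e$ is an upper bound for one quarter of the squared distance from $a$ to the mean in either adjacent row. The last row is the rule $2.9+B_\delta$, whose tails vanish.

Every rule in Table 1 meets the tail conditions, and every row satisfies
$$c+e\le0.828<\sigma_0,\qquad p\le\rho(a)-0.097e . \tag{5.7}$$

*Mixing.* Let $a$ lie between the means $a'<a''$ of two adjacent rows. Use $|\xi_0|$ to choose one of these two rules, with probabilities that make the mean equal to $a$. The result is a $\delta$-rule whose tails are the weighted averages of the two tails.

The randomly chosen mean has variance $V\le(a''-a')^2/4$, which is at most the value of $e$ in both rows. The cost of the mixture is the average cost plus $V$, so it is at most $0.828$ by equation 5.7. The weighted average of $\rho(a')$ and $\rho(a'')$ is $\rho(a)+0.097V$. By equation 5.7 again, the mixture is nonzero with probability at most $\rho(a)$. ∎

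## 6 Main Theorem: An Improved Upper Bound on the Maximum Density

**Theorem 1 (main theorem).** *There is an $n_0$ such that, for $n\ge n_0$, every dichotomy of $\{-1,1\}^n$ is solved by a polynomial with at most $0.35\times2^n$ monomials. That is,*
$$\Pi(n)\le0.35\times2^n\qquad(n\ge n_0). \tag{6.1}$$

**Proof.** Let $\mathbf U$ be the flat matrix of equation 3.1, and let $K$ be the constant of lemma 1. Put
$$\lambda=10^{-4},\qquad\eta=\lambda/K,\qquad\omega(x)=\min(1,|x|/\eta).$$
The function $\omega$ is Lipschitz with constant $1/\eta$. Fix $\varepsilon>0$ with $\varepsilon+3\varepsilon/\eta\le10^{-5}$, and let $\mathcal A=\varepsilon\mathbb Z\cap[-3,3]$. Let $\alpha_k,\beta_k$ be as in lemma 3 for the schedules of equation 5.1.

*The polynomials.* For each $a\in\mathcal A$, apply lemma 3 with $h=0$ to the rule $G_a$ of lemma 5. This gives a system $P_1^a,\dots,P_M^a$. Apply lemma 3 also to the rule $H$ of lemma 4, with $h=1$ and the two schedules interchanged. This gives a system $Q_1,\dots,Q_M$. One value of $M$ serves for all these finitely many rules, and nothing chosen so far depends on $N$ or $\mathbf U$. The systems have two properties.

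- **(A)** The variable $a+\sum_k(\alpha_k\xi_k+\beta_kP_k^a)$ is within $\varepsilon$ in $L^2$ of a variable that is nonzero with probability at most $\rho(a)+\varepsilon$.
- **(B)** The variable $1+\sum_k(\beta_k\xi_k+\alpha_kQ_k)$ is within $\varepsilon$ in $L^2$ of a nonnegative variable.

*An approximate solution.* Let $\bar{\mathbf w}=(1+\lambda)\mathbf U^T\mathbf 1$, so that $\langle\bar{\mathbf w}^2\rangle=(1+\lambda)^2$. Round $\bar w_j$ toward zero to the nearest point $a_j\in\mathcal A$. Then
$$\frac1N\sum_j\rho(a_j)\le0.2528+0.097(1+\lambda)^2<0.34982 .$$
Run iteration 4.1 with $P_{k,j}=P_k^{a_j}$, and define
$$\mathbf w=\bar{\mathbf w}+\sum_{k=1}^M(\alpha_k\mathbf x^k+\beta_k\mathbf p^k).$$
Since $\mathbf U\mathbf x^k=\mathbf q^k$ and $\mathbf U\mathbf p^k=\mathbf y^k$, we have the exact identity
$$\mathbf U\mathbf w=(1+\lambda)\mathbf 1+\sum_{k=1}^M(\beta_k\mathbf y^k+\alpha_k\mathbf q^k). \tag{6.2}$$

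All $o(1)$ terms below are uniform in $\mathbf U$. If $|\bar w_j|>3$, then $|a_j|\ge2.9$, so $\omega(w_j)\le1\le\rho(a_j)$. For the other indices, $|\bar w_j-a_j|\le\varepsilon$. Apply proposition 1 with one test function for each $a\in\mathcal A$. Together with property A, it gives
$$\mathbb E\langle\omega(\mathbf w)\rangle\le0.34982+\varepsilon+2\varepsilon/\eta+o(1).$$
Let $\mathbf r=(\lambda\mathbf 1-\mathbf U\mathbf w)_+$. Proposition 1, equation 6.2, and property B give
$$\mathbb E\langle\mathbf r^2\rangle\le\varepsilon^2+o(1),\qquad
\mathbb E\langle(\mathbf U\mathbf w)^2\rangle\le(1+\lambda)^2+\sigma_0+\delta_0+o(1).$$

*An exact solution.* Put $\mathbf w'=\mathbf w+\mathbf U^T\mathbf r$. Then $\mathbf U\mathbf w'=\max(\mathbf U\mathbf w,\lambda\mathbf 1)\ge\lambda\mathbf 1$, and $\mathbb E\langle\mathbf w'^2\rangle\le4$ for large $N$. By orthogonality and the Cauchy–Schwarz inequality,
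$$\langle\omega(\mathbf w')\rangle\le\langle\omega(\mathbf w)\rangle+\langle\mathbf r^2\rangle^{1/2}/\eta .$$
Consequently
$$\mathbb E\big[\langle\omega(\mathbf w')\rangle+10^{-5}\langle\mathbf w'^2\rangle\big]\le0.34987+o(1).$$
For large $N$, some outcome therefore satisfies
$$\mathbf U\mathbf w'\ge\lambda\mathbf 1,\qquad\langle\omega(\mathbf w')\rangle\le0.3499,\qquad\langle\mathbf w'^2\rangle\le10^5. \tag{6.3}$$
Apply lemma 1 to $\mathbf w'/\eta$. It yields an integer vector $\mathbf z$ with $\mathbf U\mathbf z>\mathbf 0$ and at most $0.3499N+K\sqrt N$ nonzero entries. This is at most $0.35N$ for large $N$. ∎

**Remark.** The formula $\Pi(n)\in\{2^{n-1},2^{n-1}+1\}$ suggested in Oztop (2006) therefore fails for every sufficiently large $n$.

## 7 Extension of the Main Theorem

The proof also controls the size of the coefficients, and it does not use the recursive structure of $\mathbf D^n$.

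**Theorem 2 (extension of the main theorem).** *For every $L\ge1$, there are constants $N_0$ and $C$ with the following property. If $N\ge N_0$ and $\mathbf U$ is an $N\times N$ orthogonal matrix with entries at most $LN^{-1/2}$ in absolute value, then some integer vector $\mathbf z$ with at most $0.35N$ nonzero entries satisfies*
$$\mathbf U\mathbf z>\mathbf 0,\qquad\sum_j|z_j|\le\sum_jz_j^2\le CN .$$
*In particular, the polynomial in theorem 1 can be taken to have integer coefficients of total magnitude $O(2^n)$.*

**Proof.** The proof of theorem 1 used only the flatness of $\mathbf U$. By lemma 1 and equation 6.3, the vector that it produces satisfies
$$\sum_jz_j^2\le2\sum_j\big(w_j'^2/\eta^2+1\big)\le2(10^5/\eta^2+1)N .$$
Finally, $|z_j|\le z_j^2$ for integers. ∎

**Remark.** The order $2^n$ is optimal, because some dichotomies need $0.11\times2^n$ nonzero coefficients. Without the restriction on density, total magnitude $O(2^n)$ already follows from Spencer's theorem through lemma 1. Theorem 2 attains both bounds with one polynomial. The corresponding bound of Oztop and Asada (2020), at density $0.75\times2^n$, is $0.75\times2^{n2^{n-3}-2^{n-1}+5n}$.

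## 8 Conclusion

For large $n$, the maximum density satisfies
$$0.11\le\Pi(n)/2^n\le0.35,$$
and the upper bound is attained with integer coefficients of bounded mean square. A higher-order neuron can thus realize any dichotomy with 35% of the available monomials.

The argument gives no explicit value of $n_0$, so it does not replace the bound of Oztop (2006) in low dimensions. We do not claim that $0.35$ is sharp. Any pair of schedules and rules with the properties in lemmas 4 and 5 gives a bound by the same proof, so the constant can be lowered by finding better rules for a single coordinate. It is also open whether the group structure of the monomials, which plays no role here, permits a further saving.
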